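\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\arctanh}{arctanh}
\DeclareMathOperator{\diag}{diag}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\nf}{n_{\mathrm{fix}}}
\newcommand{\nr}{n_{\mathrm{rand}}}
\newcommand{\na}{n_{\mathrm{ad}}}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{Quantum state certification with gently reused copies}
\author{Claude}
\date{Autonomous unpublished manuscript}
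\maketitle

\begin{abstract}
A gentle measurement leaves a copy of a quantum state fit to be measured again, yet the known
minimax rates for locally gentle inference use every copy once. We ask what reuse is worth.
Each copy of a $d$-dimensional state may pass through $T$ successive $\alpha$-gentle
measurements, and the task is to decide whether the state equals a reference state or is
$\epsilon$-far from it. We determine the sample complexity for every $T$, up to a factor
$O(\log^3 d)$, for fixed, randomized and adaptive schemes. The benefit of reuse is exponential.
With $\delta=4\arctanh\alpha$ and $T\le\delta^{-2}\log d$, the rate for fixed schemes is
$d^3/(\epsilon^2(\cosh^T\delta-1))$. The penalty $d/\alpha^2$ for gentleness disappears at a sharp
threshold of about $\log d/(2\alpha^2)$ uses per copy. Before the threshold, adapting the
measurements from one copy to the next saves a power of $d$ over shared randomness, although it
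saves nothing for $T=1$ or $T=\infty$. The main step is to find the exact exponential rate at which
gentle measurements with feedback can increase the expected purity of a maximally mixed state.
\end{abstract}

\section{Introduction}

A rank-one projective measurement exhausts a copy of a quantum state. Gentle measurements are
designed to avoid this. A measurement $M$ is \emph{$\alpha$-gentle} if
$\norm{\rho-\rho_{M\to y}}_{Tr}\le\alpha$ for every state $\rho$ and every possible outcome $y$,
where $\rho_{M\to y}$ is the state after the measurement. \citet{BJS26a} determined what this
constraint costs in state certification. Here one receives $n$ copies of a state $\rho$ on
$\mathbb C^d$ and tests
\begin{equation}\label{eq:test}
H_0:\rho=\rho_0\qquad\text{against}\qquad H_1:\norm{\rho-\rho_0}_{Tr}>\epsilon .
\end{equation}
With one fixed $\alpha$-gentle measurement per copy, they obtain the rate
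$d^3/(\epsilon^2\alpha^2)$. This exceeds the rate for destructive measurements by the factor
$d/\alpha^2$.

The reason given for accepting this penalty is that the copies can be used again. It is therefore
natural to ask: \emph{how much of the penalty does each further use recover, and after how many
uses has all of it been recovered?} We allow $T$ successive $\alpha$-gentle measurements on each
copy. The constraint applies to each measurement, as it would for a detector of limited strength,
and the disturbances are allowed to accumulate. If the whole sequence had to be $\alpha$-gentle, it
would be a single gentle measurement and nothing would change.

One might expect a used copy to be worth at most as much as a fresh one. Then $T$ uses would save
at most a factor $T$, and $d/\alpha^2$ uses would be needed. In fact a used copy, together with its
measurement record, is worth much more than a fresh one. The saving is exponential in $T$, and we
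compute its exponent exactly.

\subsection{Related Work}

\textbf{Certification with single copies.}
Without gentleness, the rate for \eqref{eq:test} is $d^2/\epsilon^2$ for fixed measurements
\citep{Yu21,LA24a}. It is $d^{3/2}/\epsilon^2$ for randomized measurements \citep{BCL20}, and
adaptivity does not improve this \citep{CHLL22}. For a restricted class of measurements,
\citet{LA24b} bound the non-adaptive rates from below through norms of the super-operator $\cH$
in \eqref{eq:H}. For classical data, \citet{ACLST22} prove a lower bound of this kind for interactive
protocols and construct channels for which interaction helps. \citet{ADLY26} develop such a
framework for adaptive quantum measurements. The reductions in Section~\ref{sec:lower} follow these
works. What was missing for our question is the size of $\cH$ for a sequence of gentle
measurements.

\medskip\noindent\textbf{Gentle and weak measurements.}
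\citet{AR19} related gentleness to differential privacy. Minimax rates under local gentleness are
known for qubits \citep{BJS25}, for certification \citep{BJS26a} and for estimation \citep{BJS26b},
in each case with one measurement per copy. \citet{OB05} showed that every measurement is a limit of
sequences of weak ones. The literature on rapid purification \citep{Jac03,CJ06,CWJ08} uses feedback
to speed up a continuous measurement. It is mainly concerned with a given observable and with the
final approach to a pure state, whereas we need the purity while it is polynomially small in $d$.
\citet{IK24} relate the purity of monitored trajectories to the learnability of the initial state,
and the estimator in Section~\ref{sec:fixed} is of the type they propose. We know of no earlier work
that optimizes a statistical rate over sequences of $T$ gentle measurements on the same copy.

\medskip\noindent\textbf{Privacy and channel coding.}
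Our optimal measurement is a version of RAPPOR \citep{EPK14} with feedback. The constant $\cC$ below
is the largest mutual information of a $\delta$-private channel, a quantity studied by
\citet{Wang16}. The first branch of \eqref{eq:Lambda} corresponds to the correct-decoding exponent
of \citet{Ari73} for such channels; see \citet{PV10} for the converse with feedback. The second
branch appears to be new even for classical data. Our mechanism searches for a label and confirms
it at the same time, two tasks that feedback codes perform in turn \citep{YI79}. Our adaptive test
has the two-stage form used under local privacy by \citet{BB20}.

\section{Main Results}

Throughout, $d\ge2$, $T\ge1$ and $0<\alpha\le1/2$. The symbols $\lesssim,\gtrsim,\asymp$ hide
universal constants, and logarithms are natural. Put
\[
\delta=4\arctanh\alpha\asymp\alpha,\qquad K=e^\delta=\Big(\frac{1+\alpha}{1-\alpha}\Big)^2\le9 .
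\]
The rates are expressed through the function
\begin{equation}\label{eq:Lambda}
\Lambda_\gamma=
\begin{cases}
\displaystyle\max_{0\le\theta\le1}
\frac{\big(1-\theta+\theta K^{1/(1-\gamma)}\big)^{1-\gamma}}{1-\theta+\theta K},
&0\le\gamma\le\frac12,\\[2ex]
\cosh(\gamma\delta),&\frac12\le\gamma\le1 .
\end{cases}
\end{equation}
The branches agree at $\gamma=1/2$, where the maximizer is $\theta=1/(K+1)$. Define
\begin{equation}\label{eq:Gamma}
\Gamma=\min_{0\le\gamma\le1}d^{\,1-\gamma}\Lambda_\gamma^T,\qquad
\Gamma'=\min_{0\le\gamma\le1/2}d^{\,1/2-\gamma}\Lambda_\gamma^T .
\end{equation}
Finally, with $\beta(x)=x/(e^x-1)$, let
\[
\cC=\beta(\delta)-1-\log\beta(\delta),\qquad T^*=\frac{\log d}{\cC},\qquad
L=\begin{cases}(1+\delta^2T)^3,&T<T^*,\\ 1,&T\ge T^*.\end{cases}
\]
We have $\cC\sim2\alpha^2$ as $\alpha\to0$, and always $L\lesssim\log^3d$.

We write $\nf$, $\nr$ and $\na$ for the sample complexity of \eqref{eq:test}, in the worst case over
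$\rho_0$, when the procedure applied to a copy is fixed in advance, may depend on a shared random
seed, or may also depend on the records of earlier copies. In all three cases, a measurement may
depend on the earlier outcomes from the \emph{same} copy; see Definition~\ref{def:probe}.
Theorems~\ref{thm:info}, \ref{thm:upper} and~\ref{thm:lower} together give the following.

\begin{theorem*}[Sample complexity with $T$ uses per copy]
There is a universal $\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$,
\[
\nf\gtrsim\frac{d^3}{\epsilon^2(\Gamma-1)},\qquad
\nr\gtrsim\frac{d^2}{\epsilon^2(\Gamma'-1)},\qquad
\na\gtrsim\frac{d^2}{\epsilon^2(\sqrt\Gamma-1)} .
\]
These bounds hold for $\rho_0=\one/d$. For every $\rho_0$, each is attained up to a factor $O(L)$.
\end{theorem*}

\noindent\textbf{An exponential return on reuse.}
For $T\le\delta^{-2}\log d$, Lemma~\ref{lem:elementary} evaluates \eqref{eq:Gamma}, and the three
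rates become
\begin{equation}\label{eq:closed}
\frac{d^3}{\epsilon^2\,(\cosh^T\delta-1)},\qquad
\frac{d^2}{\epsilon^2\,(\cosh^T(\delta/2)-1)},\qquad
\frac{d^2}{\epsilon^2\,(\cosh^{T/2}\delta-1)} .
\end{equation}
While $\alpha^2T\lesssim1$ the saving is linear, and the bounds match up to constants:
$\nf\asymp d^3/(\epsilon^2\alpha^2T)$ and $\nr\asymp\na\asymp d^2/(\epsilon^2\alpha^2T)$. The case
$T=1$ contains the rate of \citet{BJS26a} and matches their lower bound for randomized schemes.
For larger $T$ the saving is exponential.

\medskip\noindent\textbf{A sharp threshold.}
For $T\ge T^*$ the rates are $d^2/\epsilon^2$, $d^{3/2}/\epsilon^2$ and $d^{3/2}/\epsilon^2$, with no
logarithmic loss. These are the rates of unrestricted single-copy measurements. For
$T\le(1-x)T^*$ with $0<x<1$, each rate is larger by a factor $\gtrsim d^{\,cx^2}$, with $c>0$
universal. So the number of uses that makes gentleness free is $(1+o(1))\log d/\cC$.

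\medskip\noindent\textbf{Adaptivity helps only in between.}
Since $\cosh\delta>\cosh^2(\delta/2)$, the second and third rates in \eqref{eq:closed} separate. At
$T=\lfloor\delta^{-2}\log d\rfloor$ they give $\nr/\na\gtrsim d^{\,c}$ for a universal $c>0$. The
ratio is bounded both for $T\lesssim\alpha^{-2}$ and for $T\ge T^*$. Table~\ref{tab:rates} shows all
the exponents for small $\alpha$.

\medskip\noindent\textbf{The speed of purification.}
The fixed and adaptive rates are determined, up to constants, by a single number $G$. It is $d$
times the largest expected purity that $T$ gentle measurements can produce from $\one/d$. For $T=1$
one has $G\le\cosh^2(\delta/2)\approx1+4\alpha^2$. In large dimension, however, $G$ grows in the long
run by the factor $\cosh\delta\approx1+8\alpha^2$ per use. The one-step bound therefore does not
tensorize. For the upper bound on $G$ we follow a family of other functionals of the state, such as
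$(\Tr\rho^3)^{1/2}$. For the lower bound we let each basis vector carry a score, which performs a
random walk, and we stop probing a vector once its score crosses a barrier.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|c|c|c}
&\textbf{fixed}&\textbf{randomized}&\textbf{adaptive}\\ \hline
$0<u\le\frac18$&$3-4u$&$2-u$&$2-2u$\\
$\frac18\le u\le\frac14$&$2+\frac1{16u}$&$2-u$&$\frac32+\frac1{32u}$\\
$\frac14\le u\le1$&$2+(1-\sqrt u)^2$&$\frac32+(1-\sqrt u)^2$&$\frac32+\frac12(1-\sqrt u)^2$\\
$u\ge1$&$2$&$\frac32$&$\frac32$
\end{tabular}
\caption{The limit of $\log(n\epsilon^2)/\log d$ as $d\to\infty$, $\alpha\to0$ and $T/T^*\to u$.
It follows from the main theorem and Lemma~\ref{lem:elementary}(v).}
\label{tab:rates}
\end{table}

\section{Tools from (quantum) statistics}

\subsection{States, measurements and metrics}

We use $\norm A_{Tr}=\frac12\Tr|A|$, the operator norm $\norm A_{op}$, and the Frobenius norm
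$\norm A_F$ with inner product $\langle A,B\rangle=\Tr[A^*B]$. The traceless part of $A$ is
$A^\circ=A-\Tr[A]\one/d$, and $\mathbb H^\circ$ is the real space of traceless Hermitian matrices.
We write $\Delta=\rho-\rho_0$, so that $\norm\Delta_F^2\ge4\epsilon^2/d$ under $H_1$.

A measurement is a finite family $(M_y)$ whose effects $E_y=M_y^*M_y$ sum to $\one$. We discard
outcomes with $E_y=0$. The outcome $y$ has probability $\Tr[\rho E_y]$ and leaves the state
$\rho_{M\to y}=M_y\rho M_y^*/\Tr[\rho E_y]$. Following \citet{LA24b} and \citet{BJS26a}, set
\begin{equation}\label{eq:H}
\sigma_y=\frac{E_y}{\Tr E_y},\qquad \cH(A)=\sum_y\Tr[AE_y]\,\sigma_y .
\end{equation}
This super-operator is self-adjoint and fixes $\one$. Its eigenvalues lie in $[0,1]$, because
$\Tr[AE_y]^2\le\Tr[A^2E_y]\Tr E_y$ for Hermitian $A$. We denote its restriction to $\mathbb H^\circ$
by $\cH^\circ$, and the $\ell_2$-norm of its eigenvalues by $\norm\cH_F$. When $\rho=\one/d$, the
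state $\rho_{M\to y}$ has the spectrum of $\sigma_y$. Hence
\begin{equation}\label{eq:purity}
\Tr\cH=1+\Tr\cH^\circ=\sum_y\frac{\Tr[E_y^2]}{\Tr E_y}
=d\;\E\Tr\big[((\one/d)_{M\to y})^2\big].
\end{equation}

\subsection{Random rotations and a quadratic test}

The next two lemmas are standard.

\begin{lemma}\label{lem:haar}
Let $U$ be a Haar unitary, $A,B\in\mathbb H^\circ$ and $B_U=UBU^*$. For every state $\rho$ and
$k\ge2$,
\[
\E\big[\langle A,B_U\rangle B_U\big]=\frac{\norm B_F^2}{d^2-1}A,\qquad
\norm{\langle A,B_U\rangle}_{L^4}\lesssim\frac{\norm A_F\norm B_F}{d},\qquad
\norm{\langle\rho,B_U\rangle}_{L^k}\le\frac{k\norm B_F}{d}.
\]
\end{lemma}

\begin{proof}
The identity follows from Schur's lemma. For $d\ge4$, the Weingarten formula \citep{CS06} writes
$\E\langle A,B_U\rangle^4$ as a sum over pairs of permutations of four elements. Each term is a
coefficient of size $O(d^{-4})$, times the product of $\Tr A^j$ over the cycle lengths $j$ of the
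first permutation, times the same product for $B$ and the second. Now use $\Tr A=0$ and
$|\Tr A^j|\le\norm A_F^j$ for $j\ge2$, and likewise for $B$. For $d<4$ use Cauchy--Schwarz.

In the last bound we may take $\rho$ pure, by convexity. For a standard complex Gaussian vector $g$,
the variable $g^*Bg$ is distributed as $\norm g^2\langle\rho,B_U\rangle$ with independent factors.
Moreover $\E\norm g^{2k}\ge d^k$. Hypercontractivity for Gaussian polynomials of degree two
\citep{Jan97} gives $\norm{g^*Bg}_{L^k}\le(k-1)\norm{g^*Bg}_{L^2}=(k-1)\norm B_F$.
\end{proof}

\begin{lemma}\label{lem:quad}
Let $X_1,\dots,X_n$, $n\ge2$, be i.i.d.\ Euclidean vectors with mean $e$ and covariance $\Sigma$.
Let $a>0$, and reject when $\frac1{n(n-1)}\sum_{i\ne j}\langle X_i,X_j\rangle>a^2/2$. As a test of
$e=0$ against $\norm e\ge a$, this rule errs with probability $\lesssim\norm\Sigma_F/(na^2)$.
\end{lemma}

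\begin{proof}
The statistic has mean $\norm e^2$ and variance
$2\norm\Sigma_F^2/(n(n-1))+4\langle e,\Sigma e\rangle/n$. With $x=\norm\Sigma_F/(na^2)$, Chebyshev's
inequality bounds the error by a constant times $\min\{1,x^2+x\}\le2x$.
\end{proof}

\section{Repeated gentle measurements}

\begin{definition}\label{def:probe}
A \emph{probe} is a sequence of $T$ $\alpha$-gentle measurements applied to one copy, each chosen as
a function of the preceding outcomes. We regard it as one measurement with outcome
$y=(y_1,\dots,y_T)$.

A scheme applies one probe to each of $n$ copies in turn. It is \emph{fixed} if the probes are chosen
deterministically in advance. It is \emph{randomized} if they depend on a common random seed. It is
\emph{adaptive} if each probe depends on the seed and on the outcomes from the preceding copies. The
test sees the seed and all outcomes. The scheme \emph{succeeds} if the type~I error and the largest
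type~II error in \eqref{eq:test} sum to at most $1/3$.
\end{definition}

A unitary conjugate of a probe is a probe. So is a finite mixture of probes, with the random choice
recorded in the first outcome.

To obtain exact exponents we need the exact relation between gentleness and privacy.
\citet{BJS26a} prove the second statement below, and they prove the first for positive operators
$M_y$. The general case is in Appendix~\ref{app}, which also contains the proofs of
Lemmas~\ref{lem:elementary}, \ref{lem:law} and~\ref{lem:walk}.

\begin{lemma}\label{lem:condition}
Every effect of an $\alpha$-gentle measurement satisfies
$\lambda_{\max}(E_y)\le K\lambda_{\min}(E_y)$. Conversely, if this holds for all $y$, then the
measurement $(\sqrt{E_y})_y$ is $\alpha$-gentle.
\end{lemma}

Our optimal probes are built from classical ones. A \emph{mechanism on $m$ labels} is a kernel
$W(y|x)=\prod_{j\le T}W_j(y_j|x,y_{<j})$, $x\in\{1,\dots,m\}$, such that
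$W_j(y_j|x,y_{<j})\le KW_j(y_j|x',y_{<j})$ for all arguments. Let $\Pi_1,\dots,\Pi_m$ be orthogonal
projections with sum $\one$. By Lemma~\ref{lem:condition}, the operators
\begin{equation}\label{eq:lift}
M_{y_j}=\sum_x\sqrt{W_j(y_j|x,y_{<j})}\;\Pi_x
\end{equation}
define a probe. Its outcome has the law $\sum_x\Tr[\rho\Pi_x]W(\cdot|x)$. We call $W$
\emph{symmetric} if every permutation of the labels can be undone by a permutation of the outcomes.
Define
\[
G=\sup_{\text{probes}}\Tr\cH,\qquad
g(W)=\sum_y\frac{\sum_xW(y|x)^2}{\sum_xW(y|x)},\qquad g_m=\sup_W g(W),
\]
where the last supremum is over symmetric mechanisms on $m$ labels. Projections of rank one give
$g_d\le G$. From now on we abbreviate
\[
\eta=\min\{1,\delta^2T\},\qquad t=1+\delta^2T .
\]
The following theorem is the core of the paper.

\begin{theorem}\label{thm:info}
\begin{enumerate}
\item[(i)] $(\Gamma-1)/L\lesssim G-1\le\Gamma-1$, and $\min\{1,G-1\}\asymp\eta$. If $T\ge T^*$, then
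$G-1\asymp d$.
\item[(ii)] Every probe has $\norm{\cH^\circ}_F\lesssim\Gamma'-1$. For some $m\in\{2,\dots,d\}$ we
have $(g_m-1)/\sqrt m\gtrsim(\Gamma'-1)/L$.
\end{enumerate}
\end{theorem}

We first collect the properties of $\Gamma$ and $\Gamma'$ that are used here and in Section~2.

\begin{lemma}\label{lem:elementary}
\begin{enumerate}
\item[(i)] $\delta^2\lesssim\cC\le\delta^2/8$, and
$\gamma\cC\le\log\Lambda_\gamma\le\gamma\cC+\gamma^2\delta^2/4$ for $\gamma\le1/2$. In particular
$\Gamma'=\sqrt d$ for $T\ge T^*$.
\item[(ii)] $\min\{1,\Gamma-1\}\lesssim\eta$ and $\min\{1,\Gamma'-1\}\asymp\eta$.
\item[(iii)] If $\delta^2T\le\log d$, then $\Gamma=\cosh^T\delta$ and $\Gamma'=\cosh^T(\delta/2)$.
\item[(iv)] If $T\le(1-x)T^*$ with $0<x<1$, then
$\Gamma/d\le\Gamma'/\sqrt d\le d^{-x^2\cC/\delta^2}$.
\item[(v)] As $\alpha\to0$, the ratio $\log\Lambda_\gamma/\cC$ converges uniformly to
$\gamma/(1-\gamma)$ on $[0,\frac12]$ and to $4\gamma^2$ on $[\frac12,1]$.
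\end{enumerate}
\end{lemma}

Both halves of the proof of Theorem~\ref{thm:info} use the exponents
\begin{equation}\label{eq:ps}
(p,s)=\Big(\frac1{1-\gamma},\,1-\gamma\Big)\ \text{ for }\gamma\le\tfrac12,\qquad
(p,s)=\Big(1+2\gamma,\,\frac12\Big)\ \text{ for }\gamma\ge\tfrac12 .
\end{equation}
In both cases $s(p-1)=\gamma$.

\subsection{A speed limit for purification}

\begin{proposition}\label{prop:limit}
Every probe satisfies $\Tr\cH\le\Gamma$ and $\norm\cH_F\le\Gamma'$.
\end{proposition}

\begin{proof}
Let $X$ be a random variable with values in $[l,Kl]$, $l>0$. Bounding $x^p$ by its chord gives
\begin{equation}\label{eq:chord}
\E X^p\le l^{p-1}\big(l+B(\E X-l)\big),\qquad B=\frac{K^p-1}{K-1}.
\end{equation}
Writing $\E X=l(1-\theta+\theta K)$, we deduce that
\begin{equation}\label{eq:reverse}
(\E X^p)^{1/p}\le\Lambda_\gamma\,\E X\qquad\text{for }\gamma\le\tfrac12 .
\end{equation}

\emph{The trace.} Let $\Phi(\rho)=(\Tr\rho^p)^s$. We claim that for every state $\rho$ and every
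$\alpha$-gentle measurement, with $\pi_y=\Tr[\rho E_y]$,
\begin{equation}\label{eq:step}
\sum_y\pi_y\,\Phi(\rho_{M\to y})\le\Lambda_\gamma\,\Phi(\rho).
\end{equation}
The state $\rho_{M\to y}$ has the spectrum of $\rho^{1/2}E_y\rho^{1/2}/\pi_y$. The inequality of
\citet{LT76} states that $\Tr[(\rho^{1/2}E\rho^{1/2})^p]\le\Tr[\rho^pE^p]$ for positive matrices and
$p\ge1$. Let $X_y$ have the spectral distribution of $E_y/\pi_y$ in the state $\rho^p/\Tr\rho^p$.
Then
\[
\Phi(\rho_{M\to y})\le\Phi(\rho)\,(\E X_y^p)^s,\qquad \sum_y\pi_y\,\E X_y=1 .
\]
By Lemma~\ref{lem:condition}, $X_y\in[l,Kl]$ with $l=\lambda_{\min}(E_y)/\pi_y\in[1/K,1]$. For
$\gamma\le1/2$ we have $s=1/p$, and \eqref{eq:step} follows from \eqref{eq:reverse}. For
$\gamma\ge1/2$, apply the arithmetic--geometric mean inequality to \eqref{eq:chord}:
\[
\sqrt{\E X_y^p}\le\frac12\Big[K^\gamma l^{2\gamma}+K^{-\gamma}\big(l+B(1-l)\big)\Big]
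+\frac{B}{2K^{\gamma}}\,(\E X_y-1).
\]
The bracket is convex in $l$, because $2\gamma\ge1$. It equals $K^\gamma+K^{-\gamma}$ both at $l=1$
and at $l=1/K$. So the first term is at most $\cosh(\gamma\delta)$. The second term averages to zero
under $(\pi_y)$. This proves \eqref{eq:step}.

Next, $\Tr\rho^2\le\Phi(\rho)$. For $\gamma\le1/2$ this follows from
$\Tr\rho^2\le(\Tr\rho^2)^{1/2}$ and $p\le2$. For $\gamma\ge1/2$ it follows from
$\Tr\rho^2\le(\Tr\rho^3)^{1/2}$ and $p\le3$. Since $\Phi(\one/d)=d^{-\gamma}$, applying
\eqref{eq:step} $T$ times and using \eqref{eq:purity} gives
\begin{equation}\label{eq:l1}
\Tr\cH\le d^{1-\gamma}\Lambda_\gamma^T\qquad\text{for all }\gamma\in[0,1].
\end{equation}

\emph{The Frobenius norm.} Let $0<\gamma\le1/2$. Define a law $q$ on the outcomes of the probe by
taking $q(y_j|y_{<j})$ proportional to the least eigenvalue of the effect of $y_j$ in round $j$. For
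any input state, the conditional density of $y_j$ with respect to $q(\cdot|y_{<j})$ has mean one and
lies in an interval $[l,Kl]$. Applying \eqref{eq:reverse} in each round, we find that the density of
$y$ has $L^p(q)$-norm at most $\Lambda_\gamma^T$.

Consider the matrix $u=(\Tr[\sigma_{y'}E_y])_{y',y}$. Each row is the outcome law of a state, so
H\"older's inequality gives
\[
\norm{uf}_\infty\le\Lambda_\gamma^T\,\norm f_{L^{1/\gamma}(q)}\qquad\text{for all complex }f .
\]
Thus $u$, as an operator on $\ell_\infty$, has $(1/\gamma)$-summing norm at most $\Lambda_\gamma^T$.
By the theorem of \citet{JKMR79}, for $2\le r<\infty$ the $\ell_r$-norm of the eigenvalues of an
operator on a complex Banach space is at most its $r$-summing norm. Now $\cH$ and the transpose of
$u$ are the two compositions of the maps $A\mapsto(\Tr[AE_y])_y$ and $f\mapsto\sum_yf_y\sigma_y$.
They therefore have the same nonzero eigenvalues, with multiplicities.

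So the eigenvalues of $\cH$ have $\ell_{1/\gamma}$-norm at most $\Lambda_\gamma^T$. Interpolating with
the $\ell_1$-bound \eqref{eq:l1}, which receives the weight $(\frac12-\gamma)/(1-\gamma)$, gives
$\norm\cH_F\le d^{1/2-\gamma}\Lambda_\gamma^T$. The case $\gamma=0$ follows by continuity.
\end{proof}

\subsection{Measurements that attain the limit}

When $\delta^2T$ is small, it is enough to repeat one binary measurement.

\begin{lemma}\label{lem:binary}
For every Hermitian $A$ with $\norm A_{op}\le1$ there are a probe and a statistic $S$ such that
$\E_\rho S=\Tr[\rho A]$ and $\E_\rho S^2\lesssim1/\eta$ for all $\rho$. Consequently
$G-1\gtrsim\eta$ and $g_2-1\gtrsim\eta$.
\end{lemma}

\begin{proof}
The matrix $A$ is a finite convex combination of reflections $\Pi_+-\Pi_-$, so it suffices to treat
a reflection. Use \eqref{eq:lift} with labels $x=\pm1$. In each round report $y_j=x$ with probability
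$K/(K+1)$, and $y_j=-x$ otherwise. Given $x$, the statistic $S=\sum_jy_j/(T\tanh(\delta/2))$ has mean
$x$ and second moment at most $1+1/(T\tanh^2(\delta/2))\lesssim1/\eta$.

Now choose $A$ traceless with $\norm A_F^2\ge d/2$. Since $\sum_yS(y)E_y=A$, Cauchy--Schwarz gives
\[
\norm A_F^4\le\Big(\sum_yS(y)^2\Tr E_y\Big)\langle A,\cH(A)\rangle
\lesssim\frac d\eta\,\Tr[\cH^\circ]\,\norm A_F^2 .
\]
Hence $G-1\gtrsim\eta$. The case $d=2$, $A=\diag(1,-1)$ gives the bound for $g_2$.
\end{proof}

For exponential growth we need a particular law on two bits and an estimate for random walks.

\begin{lemma}\label{lem:law}
For each $\gamma\in(0,1]$ there is a law $Q$ of a pair $(b,z)\in\{0,1\}^2$ with the following
properties. Put
\[
r=K^{z-b},\qquad N_b=\E_Q[r^p\mid b],\qquad w=r^p/N_b,\qquad v=r/w .
\]
\begin{enumerate}
\item[(i)] $\E_Qr=1$ and $\E_QN_b^s=\Lambda_\gamma$. The probability law
$P=\Lambda_\gamma^{-1}wN_b^s\,Q$ gives each of the four points mass at least a universal $c_0>0$.
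\item[(ii)] The drift $\kappa=\E_P\log v$ satisfies $\kappa\ge0$ and $(1-sp)\kappa=0$.
\item[(iii)] The function $R(\gamma)=\E_P\log w$ is positive and continuous, and $R(\gamma)\to\cC$ as
$\gamma\to0$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:walk}
Let $\omega_1,\dots,\omega_T$ be i.i.d.\ on four points, each of mass at least $c_0$. Let $f_1,f_2$ be
centered functions bounded by $8\delta$ in absolute value. There is a universal $h>0$ such that,
with probability $\gtrsim t^{-3}$,
\[
\max_{k\le T}\sum_{j\le k}f_1(\omega_j)\le h\qquad\text{and}\qquad
\Big|\sum_{j\le T}f_i(\omega_j)\Big|\le h\quad\text{for }i=1,2 .
\]
\end{lemma}

We can now define the mechanism. Fix $\gamma\in(0,1]$ and the number $m$ of labels. The outcome of
round $j$ consists of a common bit $b_j$ and one bit $z_{j,x}$ for each label. Under a reference law
$\QQ$ the rounds are independent, $b_j$ has law $Q(b)$, and given $b_j$ the bits $z_{j,x}$ are
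i.i.d.\ with law $Q(z|b_j)$. The \emph{score} of label $x$ after round $k$ is
$\sum_{j\le k}\log v(b_j,z_{j,x})$. Every label starts out \emph{active}. It is \emph{retired} for
good after the first round in which its score exceeds $\kappa T+h$. Set
\begin{equation}\label{eq:mechanism}
W_j(y_j|x,y_{<j})=\QQ(y_j)\cdot
\begin{cases}K^{z_{j,x}-b_j}&\text{if $x$ is active,}\\ 1&\text{if $x$ is retired.}\end{cases}
\end{equation}
This is a probability law because $\E_Qr=1$. The last factor lies in $\{1,K\}$ for all labels if
$b_j=0$, and in $\{1/K,1\}$ if $b_j=1$. So \eqref{eq:mechanism} is a mechanism, and it is clearly
symmetric. The purpose of retirement is to keep the denominator in $g(W)$ small on the records where
the numerator is large.

\begin{proposition}\label{prop:mechanism}
For all $m\ge2$ and $\gamma\in(0,1]$,
\[
g_m\gtrsim t^{-3}\,\Lambda_\gamma^T\,e^{-\gamma TR(\gamma)}\min\{m,e^{TR(\gamma)}\}.
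\]
Moreover, $g_m\gtrsim m$ if $T\cC\ge\log m$.
\end{proposition}

\begin{proof}
Note that $|\log w|\le3\delta$ and $|\log v|\le4\delta$. Let $\ell_x=W(y|x)/\QQ(y)$, so that
\[
g(W)=m\,\E_\QQ\Big[\frac{\ell_1^2}{\ell_1+\dots+\ell_m}\Big].
\]
The variable $\ell_x$ is the product of $r=vw$ over the rounds in which $x$ is active. By the
retirement rule, the product of the factors $v$ is at most $e^{\kappa T+h+4\delta}$. Condition on all
the common bits $\mathbf b=(b_1,\dots,b_T)$. Since $\E_Q[w|b]=1$, the product of the factors $w$ is
then a stopped martingale of mean one. Hence $\E_\QQ[\ell_x|\mathbf b]\lesssim e^{\kappa T}$ for every
$\mathbf b$. Given $\mathbf b$, the $\ell_x$ are independent. Jensen's inequality, applied to
$\ell_2+\dots+\ell_m$, now yields
\begin{equation}\label{eq:jensen}
g(W)\gtrsim\E_\QQ\big[\ell_1\min\{m,\,e^{-\kappa T}\ell_1\}\big].
\end{equation}

Write $R=R(\gamma)$. Let $\mathcal E$ be the event of Lemma~\ref{lem:walk} for
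$\omega_j=(b_j,z_{j,1})$, $f_1=\log v-\kappa$ and $f_2=\log w-R$. On $\mathcal E$ the score of label
$1$ after round $k$ is at most $\kappa k+h\le\kappa T+h$. So this label is never retired, and
$\ell_1\asymp e^{T(\kappa+R)}$. From $N_b=v^pw^{p-1}$ and $s(p-1)=\gamma$ we get the identity of
measures
\[
r\,Q=\Lambda_\gamma\,v^{1-sp}\,w^{-\gamma}\,P .
\]
Multiplying over the rounds and using $(1-sp)\kappa=0$, we obtain
\[
\E_\QQ[\ell_1;\mathcal E]\asymp\Lambda_\gamma^Te^{-\gamma TR}\,P^{\otimes T}(\mathcal E)
\gtrsim t^{-3}\Lambda_\gamma^Te^{-\gamma TR}.
\]
Together with \eqref{eq:jensen}, this proves the first claim.

For the second claim we use neither common bits nor retirement. Under $\QQ$ let all $z_{j,x}$ be
independent Bernoulli variables with parameter $\theta=-\beta'(\delta)$. Give label $x$ the density
$K^{z_{j,x}}/(1-\theta+\theta K)$ in round $j$. The $\ell_x$ are independent with mean one, so
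\eqref{eq:jensen} holds with $\kappa=0$. Under the law $\ell_1\QQ$, the variable $\log\ell_1$ has mean
$T\cC$, by \eqref{eq:capacity} in the appendix. It is an affine function of a binomial variable whose
parameter is bounded away from $0$ and $1$. It therefore has bounded kurtosis, and it is at least its
mean with probability $\gtrsim1$. On that event $\ell_1\ge m$, so $g(W)\gtrsim m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:info}]
(i) Proposition~\ref{prop:limit} gives $G\le\Gamma\le d$. With Lemmas~\ref{lem:elementary}(ii)
and~\ref{lem:binary}, this gives $\min\{1,G-1\}\asymp\eta$. If $T\ge T^*$, then $G\ge g_d\gtrsim d$
and $\eta\asymp1$. Hence $G-1\asymp d$, and (i) holds.

Let $T<T^*$. By Lemma~\ref{lem:law}(iii), either $TR(\gamma)=\log d$ for some $\gamma\in(0,1]$, or
$TR(1)<\log d$. In the second case take $\gamma=1$. In both cases
Proposition~\ref{prop:mechanism} gives
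\[
G\ge g_d\gtrsim t^{-3}d^{1-\gamma}\Lambda_\gamma^T\ge\Gamma/L .
\]
If $G\ge2$, then $G-1\ge G/2$ and we are done. Otherwise $\Gamma\lesssim L$, and
$\Gamma-1\le\Gamma\min\{1,\Gamma-1\}\lesssim L\eta\lesssim L(G-1)$.

(ii) We use Proposition~\ref{prop:limit} and Lemma~\ref{lem:elementary}(ii). If $\delta^2T\le1$, then
$\norm{\cH^\circ}_F\le\Tr\cH^\circ\le\cosh^T\delta-1\lesssim\eta\lesssim\Gamma'-1$. Otherwise
$\norm{\cH^\circ}_F\le\Gamma'\lesssim\Gamma'-1$.

Next, some $m\in\{2,\dots,d\}$ satisfies $g_m/\sqrt m\gtrsim\Gamma'/L$. Indeed, if $T\ge T^*$, or if
$TR(\gamma)=\log d$ for some $\gamma\le1/2$, Proposition~\ref{prop:mechanism} gives this for $m=d$.
In the remaining case $TR(1/2)<\log d$. Then $m=\lceil e^{TR(1/2)}\rceil$ satisfies
$g_m/\sqrt m\gtrsim t^{-3}\Lambda_{1/2}^T\ge\Gamma'/L$. If $g_m\ge2$ we are done. Otherwise
$\Gamma'\lesssim L$, so $\Gamma'-1\lesssim L\eta\lesssim L(g_2-1)$, and we take $m=2$ instead.
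\end{proof}

\section{Certification with reused copies}

We now turn the probes of the previous section into tests. No assumption on the dimension is needed.

\begin{theorem}\label{thm:upper}
For every $\rho_0$, every $\epsilon\in(0,1)$ and every $m\in\{2,\dots,d\}$, there are successful
fixed, randomized and adaptive schemes that use, respectively,
\[
O\Big(\frac{d^3}{\epsilon^2(G-1)}\Big),\qquad
O\Big(\frac{d^2\sqrt m}{\epsilon^2(g_m-1)}\Big),\qquad
O\Big(\frac{d^2}{\epsilon^2(\sqrt G-1)}\Big)\qquad\text{copies.}
\]
\end{theorem}

The three subsections below prove the three bounds.

\subsection{A fixed scheme}\label{sec:fixed}

Take a probe with $\Tr\cH^\circ\ge(G-1)/2$, and put $\mu=\Tr\cH^\circ/(d^2-1)$. Conjugate the probe by
a Haar unitary $U$, drawn afresh for each copy, and record $\xi=U\sigma_y^\circ U^*$.

Let $\E_*$ denote expectation under the state $\one/d$. Under this state $U$ and $y$ are independent,
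$\norm\xi_F\le1$, and $\E_*\norm\xi_F^2=\Tr\cH^\circ/d\le d\mu$. Under a state $\rho$, the pair
$(U,y)$ has density $1+d\langle\rho,\xi\rangle$ with respect to this law. For each $y$, the density
has $L^2$-norm at most $3$ as a function of $U$, by Lemma~\ref{lem:haar}. The same lemma and
Cauchy--Schwarz, applied for each $y$, give
\begin{gather}
\E_\rho\,\xi=\mu\rho^\circ,\qquad
\E_\rho\langle A,\xi\rangle^2\lesssim\frac\mu d\norm A_F^2\quad\text{for }A\in\mathbb H^\circ,
\label{eq:moments}\\
\E_\rho|\psi^*\xi\psi|^k\le3d\mu\,(2k/d)^k\quad\text{for unit vectors $\psi$ and }k\ge2 .
\label{eq:tails}
\end{gather}
The expectations in \eqref{eq:moments} involve only moments of $U$ of bounded degree. By
Carath\'eodory's theorem, they are unchanged if the Haar measure is replaced by a suitable finitely
supported law. With this law the mixture over $U$ is one fixed probe.

Apply Lemma~\ref{lem:quad} to $X_i=\xi_i-\mu\rho_0^\circ$. The mean is $\mu\Delta$, so we may take
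$a^2=4\mu^2\epsilon^2/d$. The covariance acts on a space of dimension $d^2-1$ and has operator norm
$\lesssim\mu/d$. Hence $\norm\Sigma_F\lesssim\mu$. Both errors are
$\lesssim d/(n\mu\epsilon^2)\asymp d^3/(n\epsilon^2(G-1))$, which proves the first bound.

\subsection{A randomized scheme}

Take a symmetric mechanism on $m$ labels with $g=g(W)\ge1+(g_m-1)/2$, and put $\mu=(g-1)/(m-1)$. To an
outcome $y$ attach the vector $\zeta\in\mathbb R^m$ with coordinates
$W(y|x)/\sum_{x'}W(y|x')-1/m$. Let $\phi_x$ be the $x$-th basis vector minus the uniform distribution.
By symmetry,
\[
\E[\zeta\mid x]=\mu\phi_x,\qquad \E\big[\norm\zeta^2\mid x\big]=(g-1)/m\le\mu .
\]
The matrix $\E[\zeta\zeta^\top|x]$ commutes with the permutations that fix $x$. Under these, the
vectors of sum zero split into the line through $\phi_x$ and, if $m\ge3$, a nontrivial irreducible
subspace of dimension $m-2$. The matrix is scalar on each, and its trace is at most $\mu$. So for $f$
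of sum zero,
\[
\E[\langle f,\zeta\rangle^2\mid x]\le\mu\,(2f_x^2+3\norm f^2/m).
\]
If the label has law $\nu$, the covariance of $\zeta$ is thus dominated by
$\mu(2\diag\nu+3\cdot\one/m)$. It has Frobenius norm at most $5\mu\norm\nu_2$.

We produce the labels by a random projective measurement, as in \citet{LA24b}. Fix projections
$\Pi_1,\dots,\Pi_m$ with sum $\one$ and ranks $d_x\in\{\lfloor d/m\rfloor,\lceil d/m\rceil\}$. Then
$d_x\le\min\{2d/m,2d/3\}$. Draw one Haar unitary $U$ for a batch of $n$ copies, and apply
\eqref{eq:lift} with the projections $U\Pi_xU^*$. Let $\nu$ and $\nu^0$ be the laws of the label under
$\rho$ and $\rho_0$, and let $D=\norm{\nu-\nu^0}_2^2$. Lemma~\ref{lem:haar} gives
$\norm{\nu_x}_{L^2}\le3d_x/d$, so $\E\norm\nu_2\le6/\sqrt m$. With Minkowski's inequality, it also
gives
\[
\E D=\frac{\norm\Delta_F^2}{d^2-1}\sum_xd_x\Big(1-\frac{d_x}d\Big)\ge\frac{\norm\Delta_F^2}{3d},
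\qquad \norm D_{L^2}\lesssim\E D .
\]
By the Paley--Zygmund inequality, under $H_1$ we have $D\ge\epsilon^2/d^2$ with probability at least
a universal $c_1>0$.

Apply Lemma~\ref{lem:quad} to $X_i=\zeta_i-\mu\sum_x\nu_x^0\phi_x$ with $a=\mu\epsilon/d$. Say that the
batch errs if it rejects under $H_0$, or if it accepts while $D\ge\epsilon^2/d^2$. After averaging
over $U$, this has probability $\lesssim d^2/(n\mu\sqrt m\,\epsilon^2)$. Run $J$ independent batches,
where $J$ is a constant with $(1-c_1)^J\le1/10$, and reject if any batch rejects. Let $n$ be a large
constant times $d^2/(\mu\sqrt m\,\epsilon^2)$, so that each batch errs with probability at most
$1/(10J)$. The two errors then sum to at most $3/10$. This proves the second bound.

\subsection{An adaptive scheme}

The first half of the copies gives a very rough estimate of $\Delta$. The second half measures a
single observable aligned with this estimate.

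Let $\mu$ and $\xi$ be as in Section~\ref{sec:fixed}, with the Haar unitaries taken from the seed.
Each stage uses $n=\lceil C_0d/(\epsilon^2\sqrt{\eta\mu})\rceil$ copies, for a large constant
$C_0\ge1$. We have $d^2\mu\asymp G-1\le d$ and $\eta\asymp\min\{1,G-1\}$. It follows that
$d\sqrt{\eta\mu}\asymp\sqrt G-1$, so $n$ has the claimed order. It also follows that
$\eta\lesssim d^2\mu\lesssim d\eta$, so
\begin{equation}\label{eq:nlarge}
n\mu\gtrsim C_0/\epsilon^2,\qquad n\eta\gtrsim C_0d/\epsilon^2 .
\end{equation}

In the first stage compute $F=\frac1n\sum_i\xi_i-\mu\rho_0^\circ$, which has mean $\mu\Delta$. Put
$A=F/\norm F_{op}$, or $A=0$ if $F=0$. By \eqref{eq:tails}, Bernstein's inequality applies to
$\psi^*\xi\psi$ with variance parameter $O(\mu/d)$ and scale $O(1/d)$. Take a union bound over a
$\frac14$-net of at most $9^{2d}$ unit vectors. With probability at least $0.99$,
\[
\norm{F-\mu\Delta}_{op}\lesssim\sqrt{\mu/n}+1/n\lesssim\sqrt{\mu/n}.
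\]
By \eqref{eq:moments}, the variance of $\langle F,\Delta\rangle$ is
$\lesssim\mu\norm\Delta_F^2/(dn)$. Under $H_1$ and for large $C_0$, Chebyshev's inequality and
\eqref{eq:nlarge} give $\langle F,\Delta\rangle\ge\mu\norm\Delta_F^2/2$ with probability at least
$0.99$. On these two events,
\[
\langle A,\Delta\rangle\gtrsim\frac{\mu\norm\Delta_F^2}{\mu\norm\Delta_F+\sqrt{\mu/n}}
\gtrsim\min\Big\{\frac\epsilon{\sqrt d},\,\frac{\epsilon^2\sqrt{n\mu}}d\Big\}
\gtrsim\sqrt{\frac{C_0}{n\eta}} .
\]

In the second stage apply Lemma~\ref{lem:binary} with this $A$ to $n$ fresh copies. Average the
statistics and subtract $\Tr[\rho_0A]$. For a universal $C_1$, the result is within
$C_1/\sqrt{n\eta}$ of $\langle A,\Delta\rangle$ with probability at least $0.99$. Reject if it exceeds
$C_1/\sqrt{n\eta}$. For large $C_0$ the two errors sum to at most $0.04$. This completes the proof of
Theorem~\ref{thm:upper}.\qed

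\section{Optimality of the schemes}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $\rho_0=\one/d$ and $\epsilon\le\epsilon_0$. Successful fixed, randomized and adaptive schemes
need, respectively,
\[
n\gtrsim\frac{d^3}{\epsilon^2(G-1)},\qquad
n\gtrsim\frac{d^2}{\epsilon^2\sup\norm{\cH^\circ}_F},\qquad
n\gtrsim\frac{d^2}{\epsilon^2(\sqrt G-1)},
\]
where the supremum is over all probes.
\end{theorem}

The non-adaptive argument is that of \citet{LA24b} and \citet{BJS26a}. The adaptive argument follows
the strategy of \citet{ACLST22} and \citet{ADLY26}. We use a truncated Gaussian prior, as do
\citet{CHLL22}, because its log-concavity keeps the proof short.

\begin{proof}
\emph{The prior.} Let $\mathcal V\subseteq\mathbb H^\circ$ be a subspace of dimension at least
$d^2/3$, and let $Z$ be a standard Gaussian vector in $\mathcal V$. For a unit vector $\psi$, the
variable $\psi^*Z\psi$ is a centered Gaussian of variance at most one. A $\frac14$-net therefore gives
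\[
\PP(\norm Z_{op}>10\sqrt d)\le2\cdot9^{2d}e^{-25d/2}\le10^{-6}.
\]
Let $\pi$ be the law of $\Delta=\tau Z$ conditioned on $\norm Z_{op}\le10\sqrt d$, where
$\tau=C_2\epsilon d^{-3/2}$. With probability at least $0.99$ we have $\norm Z_F^2\gtrsim d^2$, and
always $\Tr|Z|\ge\norm Z_F^2/\norm Z_{op}$. So for a large universal $C_2$ we have
$\pi(\norm\Delta_{Tr}>\epsilon)\ge0.98$. For $\epsilon\le\epsilon_0=1/(20C_2)$, every
$\rho=\one/d+\Delta$ in the support is a state with $\rho\ge\one/(2d)$.

Fix the seed. Let $\PP_0$ be the law of all outcomes under $H_0$, and let $\bar\PP$ be their law
under the mixture over $\pi$. The two errors sum to at least $0.98$ minus the average of
$\norm{\bar\PP-\PP_0}_{TV}$ over the seed. It suffices to show that this distance is at most $1/2$ for
every seed when $n$ is below a small constant times the claimed bound.

\emph{Fixed and randomized schemes.} Let $\cH_i$ belong to the probe on copy $i$, and let
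$\bar\cH=\frac1n\sum_i\cH_i^\circ$. Let $\lambda=(\lambda_k)$ be the eigenvalues of the compression of
$\bar\cH$ to $\mathcal V$. For independent $\Delta,\Delta'\sim\pi$,
\[
1+\chi^2(\bar\PP,\PP_0)=\E\prod_i\big(1+d\langle\Delta,\cH_i(\Delta')\rangle\big).
\]
The factors are nonnegative. We use $1+x\le e^x$ and then remove the conditioning. If
$nd\tau^2\norm\lambda_2\le1/2$, this gives
\[
1+\chi^2(\bar\PP,\PP_0)\le\frac{\E\,e^{nd\tau^2\langle Z,\bar\cH Z'\rangle}}{(1-10^{-6})^2}
=\frac{\prod_k(1-n^2d^2\tau^4\lambda_k^2)^{-1/2}}{(1-10^{-6})^2}\le1.16 ,
\]
and the total variation distance is less than $1/2$. Note that $d\tau^2\asymp\epsilon^2/d^2$.

For a randomized scheme take $\mathcal V=\mathbb H^\circ$. Then
$\norm\lambda_2\le\sup\norm{\cH^\circ}_F$ for every seed. For a fixed scheme let $\mathcal V$ be spanned
by eigenvectors for the $\lfloor d^2/2\rfloor$ smallest eigenvalues of $\bar\cH$. Since
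$\Tr\bar\cH\le G-1$, each of these is at most $2(G-1)/d^2$. Hence $\norm\lambda_2\le2(G-1)/d$. This
proves the first two bounds.

\emph{Adaptive schemes.} Let $\bar\Delta_i$ be the posterior mean of $\Delta$ after $i$ copies. Under
$\bar\PP$, the next outcome is conditionally distributed as if the state were $\one/d+\bar\Delta_i$.
We use the chain rule, the inequality $\KL\le\chi^2$, and the bound $\min\{1,G-1\}$ on the eigenvalues
of $\cH^\circ$:
\begin{equation}\label{eq:chain}
\KL(\bar\PP\|\PP_0)\le\sum_{i<n}d\,\E\langle\bar\Delta_i,\cH_{i+1}(\bar\Delta_i)\rangle
\le d\min\{1,G-1\}\sum_{i<n}\E\norm{\bar\Delta_i}_F^2 .
\end{equation}
The prior is a Gaussian of covariance $\tau^2\one$ restricted to a symmetric convex body. It is
centered, and it is a $1$-Lipschitz image of that Gaussian \citep{Caf00}. It therefore satisfies the
Gaussian transportation and logarithmic Sobolev inequalities \citep{BGL14}. For a law $\pi'$ with a
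smooth positive density with respect to $\pi$, they give
\[
\norm{\E_{\pi'}\Delta}_F^2\le2\tau^2\KL(\pi'\|\pi)
\le\tau^4\,\E_{\pi'}\Big\|\nabla\log\frac{d\pi'}{d\pi}\Big\|_F^2 .
\]
Take $\pi'$ to be the posterior after $i$ copies. The gradient is then the sum of
$E_y^\circ/\Tr[\rho E_y]$ over the $i$ observed outcomes. Given $\Delta$, these terms are martingale
differences. Each has conditional second moment
\[
\sum_y\frac{\norm{E_y^\circ}_F^2}{\Tr[\rho E_y]}\le2d\sum_y\frac{\norm{E_y^\circ}_F^2}{\Tr E_y}
=2d\Tr\cH^\circ\le2d(G-1).
\]
Hence $\E\norm{\bar\Delta_i}_F^2\le2id\tau^4(G-1)$, and \eqref{eq:chain} gives
\[
\KL(\bar\PP\|\PP_0)\le n^2d^2\tau^4(G-1)\min\{1,G-1\}
\asymp\frac{n^2\epsilon^4(\sqrt G-1)^2}{d^4}.
\]
Pinsker's inequality completes the proof.
\end{proof}

Two questions remain open. For $\alpha^{-2}\ll T<T^*$ our bounds differ by the factor
$L\lesssim\log^3d$, and we do not know the correct power of $\alpha^2T$ in front of the exponential.
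Also, our schemes finish with one copy before they touch the next. The lower bounds do not cover
schemes that store copies and return to them later.

\appendix
\section{Proofs of the auxiliary lemmas}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:condition}]
The converse is Theorem~2(i) of \citet{BJS26a}. For the first statement let $M=M_y\ne0$. For a unit
vector $\psi$ with $M\psi\ne0$, the trace distance between the states before and after the
measurement equals the Euclidean distance from $\psi$ to the line $\mathbb CM\psi$. Such vectors are
dense in the unit sphere. If $M$ were singular, some of them would be almost orthogonal to its range,
which contradicts gentleness. So $M$ is invertible.

Choose $\lambda\in\mathbb C$ to minimize the operator norm of $A=\one-\lambda M$. \citet{BS99} show
that if $\norm{A+zM}_{op}\ge\norm A_{op}$ for all $z\in\mathbb C$, then there is a unit vector $\psi$
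with $\norm{A\psi}=\norm A_{op}$ and $A\psi\perp M\psi$. For this vector, $\norm{A\psi}$ is the
distance from $\psi$ to $\mathbb CM\psi$. Hence $\norm{\one-\lambda M}_{op}\le\alpha$. The singular
values of $\lambda M$ therefore lie in $[1-\alpha,1+\alpha]$, which proves the claim.
\end{proof}

The next two proofs share some notation. For $\theta\in[0,1]$ and $u\ge0$ let
\[
Z_u=1-\theta+\theta K^u,\qquad \varphi(u)=\log Z_u,\qquad \theta_u=\theta K^u/Z_u .
\]
Then $\varphi'(u)=\delta\theta_u$ and $0\le\varphi''\le\delta^2/4$. We write $\KL(a\|c)$ for the
divergence between Bernoulli laws. The function $-\beta'$ extends continuously to $[0,2\log9]$, with
values in $(0,\frac12]$. We have
\[
\KL(\theta_1\|\theta)=\varphi'(1)-\varphi(1)=K\beta(\delta)(1-1/Z_1)-\log Z_1 ,
\]
which is largest at $Z_1=K\beta(\delta)=\delta+\beta(\delta)$. Hence
\begin{equation}\label{eq:capacity}
\max_\theta\KL(\theta_1\|\theta)=\cC,\qquad\text{attained at }
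\theta=\frac{K\beta(\delta)-1}{K-1}=-\beta'(\delta).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:elementary}]
(i) We have $\KL(\theta_1\|\theta)=\int_0^1u\varphi''(u)\,du$. This is at most $\delta^2/8$, and it is
$\gtrsim\delta^2$ at $\theta=1/2$. For $0<\gamma\le1/2$, the number $\log\Lambda_\gamma$ is the maximum
over $\theta$ of
\[
\frac{\varphi(p)}p-\varphi(1)=\gamma\Big(\frac{\varphi(p)-\varphi(1)}{p-1}-\varphi(1)\Big).
\]
By Taylor's formula, the bracket exceeds $\varphi'(1)-\varphi(1)$ by an amount between $0$ and
$(p-1)\delta^2/8\le\gamma\delta^2/4$. Now use \eqref{eq:capacity}.

(ii) The right endpoints in \eqref{eq:Gamma} give $\Gamma,\Gamma'\le e^{\delta^2T/2}$. Part (i) gives
$\log\Gamma'\ge\frac12\min\{\log d,T\cC\}\gtrsim\eta$.

(iii) For $\gamma\le1/2$, the derivative of $\varphi(p)/p$ in $\gamma$ is
$p\varphi'(p)-\varphi(p)=\int_0^pu\varphi''(u)\,du\in[0,\delta^2/2]$. The derivative of
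$\log\cosh(\gamma\delta)$ lies in $[0,\delta^2]$. So $\log\Lambda_\gamma$ is $\delta^2$-Lipschitz, and
both functions minimized in \eqref{eq:Gamma} are nonincreasing.

(iv) By (i), $\log(d^{-\gamma}\Lambda_\gamma^T)\le-\gamma\,(x-\gamma\delta^2/(4\cC))\log d$. Take
$\gamma=2x\cC/\delta^2\le1/4$.

(v) Uniformly in $\theta$ and $p\in[1,2]$, we have
$\varphi(p)/p-\varphi(1)=(p-1)\theta(1-\theta)\delta^2/2+O(\delta^3)$. Also
$\log\cosh(\gamma\delta)=\gamma^2\delta^2/2+O(\delta^4)$ and $\cC=\delta^2/8+O(\delta^3)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:law}]
\emph{The case $\gamma\ge1/2$.} Let $b$ be a fair bit, and put
\[
Q(z=1\mid b=0)=\frac{K^{p-1}-1}{K^p-1},\qquad Q(z=1\mid b=1)=\frac{K-1}{K^p-1}.
\]
Then $Q(z=0|b=1)=K\,Q(z=1|b=0)$, which gives $\E_Qr=1$. Direct computation gives
$N_0=K^{2\gamma}$ and $N_1=K^{-2\gamma}$, so $\E_QN_b^{1/2}=\cosh(\gamma\delta)$. It follows that
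$\log v=2\gamma\delta(1-b-z)$. Moreover
\[
P(0,0)=P(1,1)=\frac{K^\gamma(K-1)}{2\Lambda_\gamma(K^p-1)},
\]
so $\kappa=0$. Then $R(\gamma)=\delta\,\E_P[z-b]=\delta\,(P(b=0)-P(b=1))=\delta\tanh(\gamma\delta)$.
All conditional probabilities under $Q$ are at least $(K-1)/(K^3-1)\ge1/91$, and $P/Q\asymp1$. So the
masses of $P$ are bounded below.

\emph{The case $\gamma\le1/2$.} Here $sp=1$. Let $\theta$ be the maximizer in \eqref{eq:Lambda}. Under
$Q$ let $b$ and $z$ be independent Bernoulli variables with parameters $\theta_1$ and $\theta$. Then
$\E_QK^{-b}=1/Z_1$ and $N_b=Z_pK^{-pb}$. This gives $\E_Qr=1$ and
$\E_QN_b^{1/p}=Z_p^{1/p}/Z_1=\Lambda_\gamma$. Under $P$, the bits $b$ and $z$ are independent with
parameters $\theta$ and $\theta_p$. With $q=p-1\in(0,1]$ we have $w=K^{pz}/Z_p$ and
$v=Z_pK^{-b-qz}$. Therefore
\begin{equation}\label{eq:kappa}
R(\gamma)=\KL(\theta_p\|\theta),\qquad
\kappa=\log Z_p-\delta\theta-q\delta\theta_p=\KL(\theta\|\theta_1)-\KL(\theta_p\|\theta_1).
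\end{equation}

The ratio in \eqref{eq:Lambda} equals $1$ at $\theta\in\{0,1\}$ and is larger in between. So the
maximizer solves $(K^p-1)/(pZ_p)=(K-1)/Z_1$. This equation is linear in $\theta$ after clearing
denominators, and it gives
\begin{equation}\label{eq:stationary}
\theta=\frac{\beta(\delta)-\beta(p\delta)}{q\delta},\qquad
\theta_p-\theta_1=q(\theta_1-\theta),\qquad
qZ_p=K^{p/2}\,\frac{\sinh(q\delta/2)}{\sinh(\delta/2)}\le K^{p/2}.
\end{equation}
By the first formula, $\theta$ is a value of $-\beta'$ on $[\delta,2\delta]$. So $\theta$ and
$\theta_p$ are bounded away from $0$ and $1$. The same formula shows that $R$ is continuous. With
\eqref{eq:capacity} it shows that $R(\gamma)\to\cC$ as $\gamma\to0$. At $\gamma=1/2$ it gives
$\theta=1/(K+1)$, and the two definitions of $Q$ coincide.

It remains to prove $\kappa\ge0$. Let $V(x)=x(1-x)$ and $e=\theta_1-\theta$. Taylor's formula gives
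$\KL(a\|c)=(a-c)^2\int_0^1(1-u)/V(c+u(a-c))\,du$. So \eqref{eq:kappa} and \eqref{eq:stationary} give
\[
\kappa=e^2\int_0^1(1-u)\Big(\frac1{V(\theta_1-ue)}-\frac{q^2}{V(\theta_1+uqe)}\Big)du .
\]
The function $V(\theta_1+uqe)-q^2V(\theta_1-ue)$ is affine in $u$, because the quadratic terms cancel.
It is nonnegative at $u=0$, since $q\le1$. It is nonnegative at $u=1$, since
$V(\theta_p)=V(\theta)K^p/Z_p^2\ge q^2V(\theta)$ by \eqref{eq:stationary}. Hence the integrand is
nonnegative.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:walk}]
We first fix the endpoints of the two walks, and then use the classical argument of cyclic shifts.

Let $u=\lceil\sqrt{T/t}\rceil$, so that $\delta u\lesssim1$ and $u\le2\sqrt T$. Let $\mathcal A$ be the
event that the number of occurrences of each of the four points is within $3u$ of its mean. On
$\mathcal A$, both full sums are at most a universal $h_0$ in absolute value.

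There are $\gtrsim u^3$ vectors of counts in $\mathcal A$. Indeed, if $u\le c_0T$, each of the first
three counts may be any of the $u$ largest integers not exceeding its mean. Otherwise $T$ and $u$ are
bounded, and rounding these three means down gives one such vector. By Stirling's formula, a vector of
counts has probability $\gtrsim T^{-3/2}e^{-TD}$, where $D$ is the Kullback--Leibler divergence of its
empirical law from the true law. Bounding $D$ by the $\chi^2$-divergence gives
$TD\lesssim u^2/T\lesssim1$ on $\mathcal A$. Hence
$\PP(\mathcal A)\gtrsim u^3T^{-3/2}\ge t^{-3/2}$.

Let $k=\lceil T/t^{3/2}\rceil$. Let $\mathcal B$ be the event that every sum of $f_1$ over fewer than
$k$ cyclically consecutive indices is at most $6h_1$ in absolute value. If $k=1$ this always holds.
Otherwise cut $\{1,\dots,T\}$ into at most $2t^{3/2}+1$ blocks of length $k-1$, the last possibly
shorter. The event $\mathcal B$ holds if all initial sums within each block are at most $h_1$ in
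absolute value. Since $\delta^2(k-1)\le t^{-1/2}$, Hoeffding's maximal inequality gives
\[
\PP(\mathcal B^c)\le2(2t^{3/2}+1)\exp(-h_1^2\sqrt t/128)\le\PP(\mathcal A)/2
\]
for a large universal $h_1$.

Take a sequence in $\mathcal A\cap\mathcal B$, and continue it periodically. Choose an index in
$\{0,\dots,T\}$ at which the partial sum of $f_1$ is largest. If we start just after this index, all
sums of at most $T$ terms are at most $h_0$, and all sums of at most $2T$ terms are at most $2h_0$. If
we start fewer than $k$ steps later, all sums of at most $T$ terms are at most $h=2h_0+6h_1$. So at
least $k$ of the $T$ cyclic shifts of the sequence lie in the event of the lemma. Cyclic shifts
preserve the law of the sequence. The event therefore has probability at least
$(k/T)\,\PP(\mathcal A\cap\mathcal B)\gtrsim t^{-3}$.
\end{proof}

\end{document}
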